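# Pinsker's bound for linear inverse problems in Hilbert space is exact up to the deterministic error

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62C20, 62G20, 65J20.

*Key words and phrases.* Degree of ill-posedness, statistical inverse problem, Pinsker's theorem, van Trees inequality.

**Abstract.** We consider linear operator equations in Hilbert spaces with solution in an ellipsoid. Operator and ellipsoid are arbitrary and need not have common axes. Under Gaussian white noise of any level, the squared error of the best linear method is shown to exceed the squared minimax error by at most 1.3 times the squared minimax error for bounded deterministic noise of the same level. No factor below 1 is possible. Moreover, the quotient of the two squared statistical errors never exceeds the Ibragimov–Khasminskii constant, and this is sharp. Hence a suitable degree of ill-posedness yields the exact asymptotics whenever white noise is harder, in order, than bounded noise. We compute these asymptotics for Sobolev balls on closed manifolds and injective operators with elliptic pseudodifferential normal operator. In diagonal problems nonlinear methods save at most 1.09 times the largest noise variance of a single retained coefficient. For power-type spectra and smoothness this is the true order.

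## 1. Introduction

Let $A\colon X\to Y$ and $G\colon Z\to X$ be bounded linear operators between real separable Hilbert spaces. An element $x$ of the ellipsoid
$$F:=\{Gv,\ \|v\|\le R\}$$
is to be recovered from
$$y_\delta=Ax+\delta\xi. \tag{1.1}$$

Two models for $\xi$ are in common use. If it is an arbitrary element of the unit ball of $Y$, the minimax error is
$$e^{det}(F,\delta):=\inf_{\hat x}\ \sup_{x\in F,\ \|\xi\|\le1}\|x-\hat x(y_\delta)\|.$$
If it is Gaussian white noise on $Y$, the minimax error is
$$e^{stat}(F,\delta):=\inf_{\hat x}\ \sup_{x\in F}\big(\mathbf E\|x-\hat x(y_\delta)\|^2\big)^{1/2},$$
where all measurable estimators compete. We write $e^{lin}(F,\delta)$ when only $\hat x=Jy_\delta$ with a Hilbert–Schmidt operator $J$ is allowed in the latter. Arguments are omitted when they are clear.

Mathé [14] asked whether the accuracy in (1.1) can be read off from a *degree of ill-posedness*. He treated source sets, $G=\varphi(A^*A)$ with compact injective $A$. In terms of the eigenvalues $s_j$ of $A^*A$ he found the degrees
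$$t^{-1/2}\quad\text{for bounded noise},\qquad\Big(\sum_{s_j\ge t}1/s_j\Big)^{1/2}\quad\text{for white noise}. \tag{1.2}$$
Under regularity assumptions they give the order of the two errors. In two examples he pointed to results of Pinsker [18] and of Golubev and Khasminskii [8] on the exact asymptotics.

Such a degree measures how *linear* inversion amplifies the noise. For bounded noise nothing is lost by this, since linear methods are optimal, see Melkman and Micchelli [15]. For white noise they are not optimal, and the question becomes how far $e^{stat}$ can lie below $e^{lin}$.

**Previous approaches.** Most results concern *diagonal* problems, in which $A^*A$ and $G$ have a common eigenbasis. Here Pinsker [18] proved $e^{stat}/e^{lin}\to1$ under conditions on the spectra. Remainder estimates and second order terms were studied by Belitser and Levit [2], and recently by Allard [1]. The usual lower bounds employ priors with independent coordinates, shrunk so as to concentrate on $F$. For a Sobolev ellipsoid with $N$ effective coordinates this leaves a relative remainder of order at least $N^{-1/2}$.

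At a fixed noise level, Donoho, Liu and MacGibbon [6] bounded $(e^{lin}/e^{stat})^2$ for direct observations by the constant $\mu^*\le5/4$ of Ibragimov and Khasminskii [10]. Ding and Mathé [4] adapted their method of hardest rectangles to spectral cut-off on source sets. Donoho [5] obtained the constant $\mu^*$ for single linear functionals.

Without a common eigenbasis, the best linear method was characterized by Läuter [13] and Pilz [17]. Juditsky and Nemirovski [11] proved that it is near-optimal among all methods. Pathak, Wainwright and Xiao [16] obtained $e^{lin}\le2e^{stat}$, even for random operators, and sharp constants in particular cases.

This leaves two questions.

- Is there a theorem of Pinsker's type for every operator and every ellipsoid?
- How much do nonlinear methods actually gain, if only in Pinsker's original problem?

The answer comes from the deterministic noise model. We prove that, for all $A$, $G$, $R$ and $\delta$,
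$$(e^{stat})^2\le(e^{lin})^2\le(e^{stat})^2+1.3\,(e^{det})^2. \tag{1.3}$$
The factor 1.3 cannot be replaced by a number below 1. We also prove $(e^{lin})^2\le\mu^*(e^{stat})^2$ in the same generality.

To our knowledge (1.3) is new even for $A=I$. In that case we show that nonlinear estimators save at most $1.09\,\delta^2$ on any compact ellipsoid, which is about one degree of freedom. For Sobolev ellipsoids the relative remainder in Pinsker's theorem turns out to have the exact order $1/N$.

Section 2 defines the degree of ill-posedness for arbitrary ellipsoids and provides a substitute for the singular value decomposition. Section 3 contains the lower bounds and the main theorems. The decisive step is the choice of a prior on the *boundary* of an ellipsoid, which rests on an inequality for the mean curvature. Sharpness and applications are treated in Section 4.

## 2. The degree of ill-posedness for arbitrary ellipsoids

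We put $T:=AG$. The Hilbert–Schmidt norm is $\|\cdot\|_2$, the trace norm is $\|\cdot\|_1$, and $|\cdot|$ is the Euclidean norm in $\mathbb R^k$.

### 2.1. Noise amplification at a given resolution

The worst-case squared error of the estimator $Jy_\delta$ equals
$$R^2\|G-JT\|^2+\delta^2\|J\|_2^2. \tag{2.1}$$

**Definition 1.** The *degree of ill-posedness* of $A$ relative to $G$ under white noise is
$$\alpha(\varepsilon):=\inf\big\{\|J\|_2,\ \ \|G-JT\|\le\varepsilon\big\}\in[0,\infty],\qquad\varepsilon>0.$$

From (2.1) we obtain the general form of Pinsker's bound,
$$e^{lin}(F,\delta)^2=\inf_{\varepsilon>0}\big\{R^2\varepsilon^2+\delta^2\alpha^2(\varepsilon)\big\}. \tag{2.2}$$

We call the problem *diagonal* if $Z=X$ and there is an orthonormal basis $(u_j)$ with $A^*Au_j=s_ju_j$ and $Gu_j=\varphi_ju_j$. Here we require $s_j,\varphi_j>0$, and $\varphi_j\to0$ if the basis is infinite. The next statement recalls Pinsker's filter.

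**Proposition 1.** *In a diagonal problem let $\ell_j:=(1-\varepsilon/\varphi_j)_+$. Then $\alpha^2(\varepsilon)=\sum_j\ell_j^2/s_j$. The infimum in (2.2) is attained at the unique positive root $\varepsilon$ of*
$$R^2\varepsilon=\delta^2\sum_j\frac{\ell_j}{s_j\varphi_j}. \tag{2.3}$$

*Proof.* If $\|G-JT\|\le\varepsilon$, then $\|JAu_j\|\ge\ell_j$. The elements $Au_j/\sqrt{s_j}$ are orthonormal, so $\|J\|_2^2\ge\sum\ell_j^2/s_j$. Equality holds for the admissible operator with $JAu_j=\ell_ju_j$ which vanishes on the orthogonal complement of the range of $A$.

The function in (2.2) is thus convex and differentiable, and (2.3) says that its derivative vanishes. The right side of (2.3) is continuous and non-increasing, positive for small $\varepsilon$ and zero for large $\varepsilon$. Hence there is exactly one root. □

**Remark 1.** If $\varphi_j=\varphi(s_j)$ with a positive non-decreasing function $\varphi$, then
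$$\alpha(\varphi(t))\le\Big(\sum_{s_j\ge t}1/s_j\Big)^{1/2}\le2\alpha(\varphi(t)/2).$$
So $\alpha$ is a smoothed and reparametrized version of the second quantity in (1.2).

### 2.2. A substitute for the singular value decomposition

In general $G^*G$ and $T^*T$ have no common eigenbasis. The following weaker structure, which depends on the noise level, will suffice.

**Definition 2.** A *balanced system* consists of a minimizer $\varepsilon>0$ in (2.2), orthonormal systems $f_1,\dots,f_k\in X$ and $v_1,\dots,v_k\in Z$, and numbers $p_j>0$ with $\sum p_j=R^2$, such that
$$\langle Gv_j,f_i\rangle=\varepsilon\big(\langle v_i,v_j\rangle+\delta^{-2}p_i\langle Tv_i,Tv_j\rangle\big),\qquad i,j\le k, \tag{2.4}$$
and
$$(e^{lin})^2=\varepsilon^2\sum_{j=1}^kp_j(1+q_j),\qquad\text{where }q_j:=\delta^{-2}p_j\|Tv_j\|^2. \tag{2.5}$$

Neither the $Gv_j$ nor the $Tv_j$ need be orthogonal.

**Proposition 2.** *A balanced system exists if $\dim Z<\infty$ and $G\ne0$. It also exists in every diagonal problem. There it can be indexed by the $j$ with $\varphi_j>\varepsilon$, where $\varepsilon$ solves (2.3), and it satisfies*
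$$\varepsilon^2p_j(1+q_j)^2/q_j=\delta^2/s_j. \tag{2.6}$$

*Proof.* Let $\dim Z<\infty$. We use the saddle point description of linear minimax estimators, cf. [13, 17]. Composing $J$ with orthogonal projections, we may assume that it acts between the finite-dimensional spaces $T(Z)$ and $G(Z)$. Then (2.1) is the maximum of
$$\operatorname{tr}\Pi(G-JT)(G-JT)^*+\delta^2\operatorname{tr}JJ^*$$
over all non-negative operators $\Pi$ on $G(Z)$ with trace $R^2$. This expression is convex and uniformly coercive in $J$. It is affine in $\Pi$, which ranges over a compact convex set. Hence there is a saddle point $(J,\Pi)$.

Put $D:=G-JT$ and $\varepsilon:=\|D\|$. Stationarity in $J$ gives
$$\delta^2J=\Pi DT^*. \tag{2.7}$$
If $D=0$, then $J=0$ and $G=0$. Thus $\varepsilon>0$, and $\varepsilon$ is a minimizer in (2.2).

Let $p_j$ be the positive eigenvalues of $\Pi$, with orthonormal eigenvectors $f_j$. Maximality of $\Pi$ forces $DD^*f_j=\varepsilon^2f_j$. Therefore the elements $v_j:=D^*f_j/\varepsilon$ are orthonormal. By (2.7) we have $J^*f_j=\varepsilon\delta^{-2}p_jTv_j$, and $J^*$ vanishes on the orthogonal complement of the $f_j$. It follows that
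$$G^*f_i=D^*f_i+T^*J^*f_i=\varepsilon(v_i+\delta^{-2}p_iT^*Tv_i),\qquad\delta^2\|J\|_2^2=\varepsilon^2\sum_jp_jq_j.$$
These identities yield (2.4) and (2.5).

In the diagonal case take $f_j=v_j=u_j$, $q_j=\varphi_j/\varepsilon-1$ and $p_j=\delta^2q_j/(s_j\varphi_j^2)$ for $\varphi_j>\varepsilon$. Then (2.4) and (2.6) are immediate, and $\sum p_j=R^2$ is (2.3). Finally, (2.5) follows from $\varepsilon^2p_jq_j=\delta^2\ell_j^2/s_j$. □

General problems are reached by approximation.

**Lemma 1.** *Let $Z_1\subset Z_2\subset\dots$ be finite-dimensional subspaces with dense union in $Z$, and let $F_n:=\{Gv,\ v\in Z_n,\ \|v\|\le R\}$. Then $e^{lin}(F_n,\delta)\uparrow e^{lin}(F,\delta)$.*

*Proof.* The sequence is non-decreasing and bounded by $e^{lin}(F,\delta)$. Optimal operators $J_n$ for $F_n$ are therefore bounded in Hilbert–Schmidt norm. Along a subsequence they converge weakly to some $J$, and $\|J\|_2\le\liminf\|J_n\|_2$. For $v\in\bigcup Z_n$ the elements $(G-J_nT)v$ converge weakly to $(G-JT)v$. Hence $\|G-JT\|\le\liminf\|(G-J_nT)|_{Z_n}\|$, and (2.1) completes the proof. □

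## 3. Relation to the minimax error

Formula (2.2) bounds $e^{stat}$ from above, so only lower bounds are needed. In Sections 3.1–3.3 a balanced system is fixed.

### 3.1. Reduction to a regression problem

Define the symmetric $k\times k$ matrices
$$M:=\operatorname{diag}(p_j),\qquad K:=\big(\delta^{-2}p_ip_j\langle Tv_i,Tv_j\rangle\big)_{i,j}.$$
Then $K_{jj}=p_jq_j$ and $(e^{lin})^2=\varepsilon^2\operatorname{tr}(M+K)$.

For $\theta\in\mathbb R^k$ let $v(\theta):=\sum p_j\theta_jv_j$. The element $Gv(\theta)$ belongs to $F$ if $|M\theta|^2\le\operatorname{tr}M$, and (2.4) gives
$$\langle Gv(\theta),f_i\rangle=\varepsilon\,((M+K)\theta)_i. \tag{3.1}$$
The data $y_\delta=Tv(\theta)+\delta\xi$ have, with respect to the law of $\delta\xi$, the density
$$L_\theta=\exp\big(\theta^\top\zeta-\tfrac12\theta^\top K\theta\big),\qquad\zeta_j:=\delta^{-2}p_j\langle y_\delta,Tv_j\rangle.$$
The score $\nabla_\theta\log L_\theta=\zeta-K\theta$ is centered and has covariance $K$.

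For $I\subset\{1,\dots,k\}$ we consider the same model with $\theta\in\mathbb R^I$ and the principal submatrices $M_I$ and $K_I$. Let $B(I)$ be the supremum of the Bayes risks for estimating $(M_I+K_I)\theta$ in squared Euclidean norm, over all priors on $\{|M_I\theta|^2\le\operatorname{tr}M_I\}$.

**Lemma 2.** *For every partition $I_1,\dots,I_r$ of $\{1,\dots,k\}$ we have*
$$(e^{stat})^2\ge\varepsilon^2\sum_{l=1}^rB(I_l).$$

*Proof.* Choose an admissible prior for each block. Their product is carried by $\{|M\theta|^2\le\operatorname{tr}M\}$. For any estimator $\hat x$, Bessel's inequality and (3.1) give
$$\|\hat x-Gv(\theta)\|^2\ge\varepsilon^2\sum_l\sum_{i\in I_l}\big(\varepsilon^{-1}\langle\hat x,f_i\rangle-((M+K)\theta)_i\big)^2.$$
In the $l$-th inner sum, condition on all $\theta_j$ with $j\notin I_l$. Their contributions to the data and to $(M+K)\theta$ are then known shifts, and the prior on the block $I_l$ is unchanged. Thus the expectation of this sum is at least the Bayes risk of the block. Now take suprema over the priors. □

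### 3.2. Single coordinates

Let $r(q)$ be the minimax quadratic risk for estimating $\vartheta\in[-\sqrt q,\sqrt q]$ from one observation with law $N(\vartheta,1)$.

**Fact 1** ([10], [6]). *The number $r(q)$ is the supremum of the Bayes risks over priors on $[-\sqrt q,\sqrt q]$, and*
$$\mu^*:=\sup_{q>0}\frac{q}{(1+q)\,r(q)}\le\frac54.$$

**Lemma 3.** *For each $j$ we have $B(\{j\})\ge p_j(1+q_j)/\mu^*$ and $B(\{j\})\ge p_j$.*

*Proof.* We drop the index. If $q=0$, the data carry no information and $B=p$. Otherwise the substitution $\vartheta=\sqrt{pq}\,\theta$ gives $B=p(1+q)^2r(q)/q$. Fact 1 yields the first bound, and also the second one if $q\ge1/4$.

For $q<1/4$ use the uniform prior on $\pm\sqrt q$. With $z$ denoting the observation, its Bayes risk is
$$q\big(1-\mathbf E\tanh^2(\sqrt q\,z)\big)\ge q(1-q-q^2).$$
It remains to note that $(1+q)^2(1-q-q^2)=1+q(1-2q-3q^2-q^3)\ge1$. □

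### 3.3. Priors on the boundary of an ellipsoid

Lemma 3 may lose a fixed fraction in every coordinate. We shall now lose only about one coordinate in a whole block. For Euclidean balls the uniform prior on the sphere is classical, see [3]. The task is to find a replacement for arbitrary axes.

Let $k\ge2$, and let $\Gamma\subset\mathbb R^k$ be the boundary of an ellipsoid. Denote the outer unit normal by $n$ and the tangential projection by $P:=I-nn^\top$. Let $H$ be the sum of the principal curvatures. The divergence theorem on $\Gamma$ states that
$$\int_\Gamma(P\nabla g-Hg\,n)\,dS=0 \tag{3.2}$$
for smooth functions $g$.

For a smooth positive probability density $\pi$ on $\Gamma$ put
$$U_\pi:=P\nabla\log\pi-Hn,\qquad\mathcal E(\pi):=\mathbf E_\pi|U_\pi|^2.$$
Let $C$ be a symmetric matrix. Apply (3.2) first to $\pi$. Then take its $i$-th component for $g=(C\theta)_i\pi$ and sum over $i$. This gives
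$$\mathbf E_\pi U_\pi=0,\qquad\mathbf E_\pi\langle C\theta,U_\pi\rangle=-\mathbf E_\pi\operatorname{tr}(CP). \tag{3.3}$$

The next lemma is the heart of the argument.

**Lemma 4.** *Let $M=\operatorname{diag}(p_1,\dots,p_k)$ with $p_j>0$ and $k\ge2$, and put $m:=\operatorname{tr}M$. On $\Gamma=\{|M\theta|^2=m\}$ there is a density $\pi$, proportional to $\exp(-c\,\theta^\top M\theta)$ for some $c>0$, with*
$$\mathcal E(\pi)\le m+\tfrac79\,\mathbf E_\pi\,n^\top Mn.$$

*Proof.* We average over all the surfaces $\Gamma_t:=\{|M\theta|=t\}$, select a good one, and rescale it. On $\mathbb R^k\setminus\{0\}$ let
$$w:=|M^2\theta|,\qquad n:=M^2\theta/w,\qquad b_l:=n^\top M^ln,\qquad\gamma:=\exp(-\tfrac12\theta^\top M\theta).$$
The field $n$ is normal to each $\Gamma_t$, and its Jacobian is $PM^2/w$. Hence
$$H=\operatorname{div}n=(\operatorname{tr}M^2-b_2)/w.$$
With $\eta:=n^\top M\theta-H$ we have
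$$\operatorname{div}(\gamma n)=-\eta\gamma,\qquad w\eta=\theta^\top M^3\theta-\operatorname{tr}M^2+b_2.$$
The derivatives in the direction $n$ are
$$\partial_n(\theta^\top M^3\theta)=2wb_1,\qquad\partial_nb_2=2(b_4-b_2^2)/w.$$
Integration by parts over $\mathbb R^k$ therefore gives
$$\int\eta^2w\gamma\,d\theta=\int\partial_n(w\eta)\,\gamma\,d\theta=2\int b_1w\gamma\,d\theta+2\int\frac{b_4-b_2^2}{w}\,\gamma\,d\theta. \tag{3.4}$$
The origin makes no contribution, here or in the next step. Indeed, the fields involved are bounded near it, their derivatives are $O(1/|\theta|)$, and $k\ge2$.

Since $b_2^2\ge\sum p_j^4n_j^4$, we can estimate
$$\frac{b_4-b_2^2}{w}\le\sum_j\frac{p_j^4n_j^2(1-n_j^2)}{w}=\frac13\sum_jp_j^2\,\partial_j(n_j^3).$$
We integrate by parts again and use $p_j^2\theta_j=wn_j$ to get
$$\int\frac{b_4-b_2^2}{w}\,\gamma\,d\theta\le\frac13\sum_j\int p_j^3\theta_jn_j^3\,\gamma\,d\theta=\frac13\int\sum_jp_jn_j^4\,w\gamma\,d\theta\le\frac13\int b_1w\gamma\,d\theta.$$
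Together with (3.4) this shows
$$\int\big(\eta^2-\tfrac83b_1\big)w\gamma\,d\theta\le0.$$

The gradient of $|M\theta|^2/2$ has length $w$. By the coarea formula there is thus some $t>0$ for which the probability density $\pi_t\propto\gamma$ on $\Gamma_t$ obeys
$$\mathbf E_{\pi_t}\eta^2\le\tfrac83\,\bar b,\qquad\bar b:=\mathbf E_{\pi_t}b_1.$$
On this surface $U_{\pi_t}=-PM\theta-Hn$, so that $U_{\pi_t}+M\theta=\eta n$. From (3.3) we obtain
$$\mathbf E_{\pi_t}\eta^2=\mathcal E(\pi_t)+t^2-2(m-\bar b).$$
Consequently $\mathcal E(\pi_t)+t^2\le2(m+\bar b/3)$. The inequality between the arithmetic and geometric means yields $t^2\mathcal E(\pi_t)\le(m+\bar b/3)^2$.

Let $\pi$ be the image of $\pi_t$ under the dilation by $\sqrt m/t$. The law of $n$ is unchanged, and $\mathcal E$ is multiplied by $t^2/m$. Since $\bar b\le m$, we conclude that
$$\mathcal E(\pi)\le\frac{(m+\bar b/3)^2}{m}\le m+\tfrac79\,\bar b.\qquad\square$$

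We combine this with an inequality of van Trees type on $\Gamma$. For such inequalities see [7], and [12] for parameters in a manifold. The version we need is derived in the proof.

**Proposition 3.** *For every non-empty $I\subset\{1,\dots,k\}$,*
$$B(I)\ge\sum_{j\in I}p_j(1+q_j)-\max_{j\in I}p_j\big(q_j+\tfrac{25}9\big).$$

*Proof.* If $I$ has one element, the right side is negative. Otherwise write $M,K$ for $M_I,K_I$, and let $\theta$ have the prior $\pi$ of Lemma 4. Put
$$U:=U_\pi+P\nabla_\theta\log L_\theta.$$
This is the field $U_{\pi'}$ of the posterior density $\pi'\propto\pi L_\theta$.

Let $\hat\psi$ be an estimator of $(M+K)\theta$ with finite Bayes risk. Applying (3.3) to the posterior and averaging over the data, we get
$$\mathbf E\langle\hat\psi-(M+K)\theta,U\rangle=\mathbf E\operatorname{tr}((M+K)P).$$
Given $\theta$, the score is centered with covariance $K$. Hence $\mathbf E|U|^2=\mathcal E(\pi)+\mathbf E\operatorname{tr}(KP)$. The inequality $|a|^2\ge2\langle a,U\rangle-|U|^2$ and Lemma 4 now give
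$$\begin{aligned}\mathbf E|\hat\psi-(M+K)\theta|^2&\ge\operatorname{tr}K+2\operatorname{tr}M-\mathbf E\,n^\top(K+2M)n-\mathcal E(\pi)\\&\ge\operatorname{tr}(M+K)-\mathbf E\,n^\top\big(K+\tfrac{25}9M\big)n.\end{aligned}$$

The prior is invariant under sign changes of the coordinates, so $\mathbf E\,n_in_j=0$ for $i\ne j$. The last expectation is therefore a convex combination of the numbers $p_j(q_j+25/9)$. □

We shall use the elementary bound
$$q+\tfrac{25}9\le\Big(\frac{25}{24}\Big)^2\frac{(1+q)^2}{q},\qquad q>0, \tag{3.5}$$
which is equivalent to $(7q-25)^2\ge0$.

### 3.4. The main results

**Theorem 1.** *Let $A$ and $G$ be arbitrary bounded operators, and let $R,\delta>0$. Then $e^{stat}\le e^{lin}$, and*
$$e^{lin}(F,\delta)^2\le e^{stat}(F,\delta)^2+1.3\,e^{det}(F,\delta)^2, \tag{3.6}$$
$$e^{lin}(F,\delta)^2\le\mu^*\,e^{stat}(F,\delta)^2, \tag{3.7}$$
$$4\,e^{lin}(F,\delta/2)^2-e^{lin}(F,\delta)^2\le3\,e^{stat}(F,\delta)^2. \tag{3.8}$$
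*The constant in (3.6) cannot be replaced by a number below 1. The constant in (3.7) cannot be lowered.*

*Proof.* The errors $e^{stat}$ and $e^{det}$ are monotone in the class. By Lemma 1 we may thus assume $\dim Z<\infty$, and also $G\ne0$. Take a balanced system from Proposition 2.

Lemmas 2 and 3, applied to the partition into single indices, give (3.7) as well as $(e^{stat})^2\ge R^2\varepsilon^2$. Since $\varepsilon$ is a minimizer in (2.2),
$$4\,e^{lin}(F,\delta/2)^2\le4R^2\varepsilon^2+\delta^2\alpha^2(\varepsilon)=3R^2\varepsilon^2+e^{lin}(F,\delta)^2.$$
This proves (3.8).

We turn to (3.6). If $\|v\|\le R$ and $\|Tv\|\le\delta$, then both $\pm Gv$ are compatible with the data $0$ under bounded noise. Hence $e^{det}\ge\|Gv\|$. Take for $v$ the largest such multiple of $v_j$, and note that $\|Gv_j\|\ge\varepsilon(1+q_j)$ by (2.4). With $I:=\{j,\ R\|Tv_j\|\ge\delta\}$ we find
$$(e^{det})^2\ge\begin{cases}\varepsilon^2p_j(1+q_j)^2/q_j,&j\in I,\\ \varepsilon^2R^2(1+q_j)^2,&j\notin I.\end{cases}$$

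Apply Lemma 2 to the block $I$ and the remaining single indices. Proposition 3, the bound (3.5) and Lemma 3 yield
$$(e^{lin})^2-(e^{stat})^2\le\Big(\frac{25}{24}\Big)^2\max_{j\in I}\frac{\varepsilon^2p_j(1+q_j)^2}{q_j}+\frac15\sum_{j\notin I}\varepsilon^2p_j(1+q_j),$$
where the first term is absent if $I$ is empty. Because $\sum p_j=R^2$, the right side is at most
$$\Big(\frac{625}{576}+\frac15\Big)(e^{det})^2\le1.3\,(e^{det})^2.$$

By the definition of $\mu^*$, one-dimensional problems show that (3.7) is sharp. The assertion on the constant in (3.6) is proved in Example 1. □

**Corollary 1.** *Suppose that, as $\delta\to0$, one of the following holds:*

1. *$e^{det}(F,\delta)=o(e^{lin}(F,\delta))$;*
2. *$e^{lin}(F,\delta/2)/e^{lin}(F,\delta)\to1$.*

*Then*
$$e^{stat}(F,\delta)^2\sim\inf_{\varepsilon>0}\big\{R^2\varepsilon^2+\delta^2\alpha^2(\varepsilon)\big\}.$$

*Proof.* Use (2.2) together with (3.6) in the first case and (3.8) in the second. □

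In view of (3.7), the first condition is equivalent to $e^{det}=o(e^{stat})$. For diagonal problems, in particular under general source conditions, there is an explicit form of the remainder.

**Theorem 2.** *In a diagonal problem let $\varepsilon$ solve (2.3). Then*
$$0\le e^{lin}(F,\delta)^2-e^{stat}(F,\delta)^2\le\Big(\frac{25}{24}\Big)^2\max_{\varphi_j>\varepsilon}\frac{\delta^2}{s_j}.$$
*The constant, which is smaller than 1.09, cannot be replaced by a number below 1.*

*Proof.* Apply Lemma 2 and Proposition 3 with a single block, and use (3.5) and (2.6). For the last assertion see Example 1. □

Thus both quantities in (1.2) take part in the statistical problem. A smoothed form of the second gives the main term, and the first controls the remainder.

**Remark 2.** The proof of Theorem 1 uses only the pair $(G,T)$, and not the factorization $T=AG$. It therefore covers the recovery of $Sx$ for any bounded operator $S$ into a Hilbert space, on replacing $G$ by $SG$ and keeping $T$. In this form (3.7) contains the results of both [5] and [6] for ellipsoids and quadratic loss.

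## 4. Examples

The first two examples construct nonlinear estimators, by corrections of James–Stein type. We use the fact that all $L^p$ norms, $2\le p<\infty$, of a quadratic polynomial in Gaussian variables are equivalent, with constants depending only on $p$.

**Example 1** (Euclidean balls). Let $A=G=I$ on $\mathbb R^k$ and $\delta=1$, so that $e^{det}\le1$. Fix $\ell\in(0,1)$, and put $c:=1-\ell$ and $R^2:=k\ell/c$. The best linear estimator is $\ell y$, and $(e^{lin})^2=k\ell$. We claim that
$$\liminf_{k\to\infty}\big((e^{lin})^2-(e^{stat})^2\big)\ge2\ell^2-\frac{1+\ell}2. \tag{4.1}$$
The right side tends to 1 as $\ell\to1$. This gives the remaining assertions of Theorems 1 and 2.

For $x\in F$ let
$$u:=R^2-|x|^2,\qquad Q:=|y|^2-R^2-k,\qquad W:=\langle y,\ell y-x\rangle.$$
Direct calculation gives $\mathbf EQ=-u$, $\mathbf EW=cu$, $\operatorname{Var}W=O(k)$ and
$$\operatorname{Var}Q=4|x|^2+2k,\qquad\operatorname{Cov}(Q,W)=2(\ell-c)|x|^2+2\ell k.$$
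Let $\bar Q$ be $Q$ clipped to $[-k^{2/3},k^{2/3}]$, and let $\psi:=c\bar Q/(2k)$. The estimator $(\ell-\psi)y$ has risk
$$k\ell-c^2u-2\,\mathbf E\psi W+\mathbf E\psi^2|y|^2. \tag{4.2}$$

With constants $C$ depending only on $\ell$ we have
$$\|\psi\|_{L^4}\le C\min\{k^{-1/3},(u+\sqrt k)/k\},\qquad\|W\|_{L^2}\le u+C\sqrt k,\qquad\big\||y|^2\big\|_{L^2}\le Ck.$$
Hence the last two terms in (4.2) are bounded by $C(1+uk^{-1/3})$. For $u\ge k^{1/4}$ and large $k$ the risk is thus at most $k\ell-1$.

For $u\le k^{1/4}$ the variables $Q/\sqrt k$ and $W/\sqrt k$ have bounded moments of every order. The probability of clipping tends to zero, and $|y|^2/k\to1/c$ in $L^2$. Uniformly in such $x$ we obtain $\mathbf E\psi W\to\ell^2$ and $\mathbf E\psi^2|y|^2\to\ell+c/2$. This proves (4.1).

**Example 2** (Power-type decay). This is the setting of [14, Example 1], with direct observations included. Here the remainder in Theorem 2 has the correct order.

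**Proposition 4.** *Consider a diagonal problem with non-increasing sequences $s_j\asymp j^{-2a}$ and $\varphi_j\asymp j^{-\beta}$, where $a\ge0$ and $\beta>0$. Let $N$ be the number of $j$ with $\varphi_j>\varepsilon$, where $\varepsilon$ solves (2.3). For fixed $R$ and $\delta\to0$,*
$$(e^{lin})^2-(e^{stat})^2\asymp\frac{\delta^2}{s_N}\asymp\frac{(e^{lin})^2}{N}.$$

*Proof.* Write the model as $z_j=x_j+\sigma_j\xi_j$ with $\sigma_j^2=\delta^2/s_j$, and put $c_j:=1-\ell_j$. By Proposition 1,
$$\varrho:=R^2\varepsilon^2=\sum_j\sigma_j^2c_j\ell_j,\qquad(e^{lin})^2=\sum_j\sigma_j^2\ell_j.$$
As $\delta\to0$ we have $\varepsilon\to0$. The sets $I_1:=\{j,\ \varphi_j\ge2\varepsilon\}$ and $I_2:=\{j,\ \varphi_j>\varepsilon/2\}$ then have cardinality $\asymp N$. Thus $(e^{lin})^2\asymp N\sigma_N^2$. By Theorem 2 it remains to improve on the linear risk by a multiple of $\sigma_N^2$.

Scaling $x$, $R$ and $\delta$ by a common factor, we may assume $\sigma_N=1$. Then $\varrho\le N$, and the $\sigma_j$ are bounded on $I_2$. Put
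$$Q:=\sum_{I_2}c_j^2(z_j^2-\sigma_j^2)-\varrho,\qquad u:=-\mathbf EQ=\varrho-\sum_{I_2}c_j^2x_j^2.$$
For $x\in F$ we have $\sum_{I_2}c_j^2x_j^2+4\sum_{j\notin I_2}x_j^2\le\varrho$. Hence $0\le u\le N$, and the linear estimator $(\ell_jz_j)$ has risk at most $(e^{lin})^2-3u/4$.

For $j\in I_1$ replace $\ell_jz_j$ by $(\ell_j-\tau c_jQ/N)z_j$, where $\tau>0$. The new risk is at most
$$(e^{lin})^2-\frac34u-\frac{2\tau}N\,\mathbf E\,QW+\frac{\tau^2}{N^2}\,\mathbf E\,Q^2V,$$
with $W:=\sum_{I_1}c_jz_j(\ell_jz_j-x_j)$ and $V:=\sum_{I_1}c_j^2z_j^2$.

On $I_1$ we have $\ell_j\ge1/2\ge c_j$. On the upper half of $I_1$ both $c_j$ and $\sigma_j$ are of order one. Therefore
$$\operatorname{Cov}(Q,W)=2\sum_{I_1}c_j^3\big((\ell_j-c_j)\sigma_j^2x_j^2+\ell_j\sigma_j^4\big)\ge c_0N$$
for some $c_0>0$. Since $\mathbf EW\le\varrho\le N$, this gives $\mathbf E\,QW\ge(c_0-u)N$.

Furthermore, $\mathbf EQ^2\le u^2+CN$ and $\mathbf EV^2\le CN^2$. By the Cauchy–Schwarz inequality and the equivalence of moments, $\mathbf E\,Q^2V\le CN^2(1+u)$. The risk is thus bounded by
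$$(e^{lin})^2-\big(\tfrac34-2\tau-C\tau^2\big)u-2c_0\tau+C\tau^2.$$
For a sufficiently small fixed $\tau$ this is at most $(e^{lin})^2-c_0\tau$. □

In Pinsker's problem, $s_j=1$ and $\varphi_j=j^{-\beta}$, the sum $\alpha^2(\varepsilon)$ falls short of $\int_0^\infty(1-\varepsilon t^\beta)_+^2\,dt$ by an amount between 0 and 1. So Theorem 2 gives, for *all* $\beta,R,\delta>0$,
$$0\le\big((2\beta+1)R^2\big)^{\frac1{2\beta+1}}\Big(\frac{\beta\,\delta^2}{\beta+1}\Big)^{\frac{2\beta}{2\beta+1}}-e^{stat}(F,\delta)^2\le2.09\,\delta^2.$$

**Example 3** (Elliptic problems). Let $\Omega$ be a closed Riemannian manifold of dimension $d$. Put $X=L^2(\Omega)$, $\Lambda:=(I-\Delta)^{1/2}$ and $G=\Lambda^{-\beta}$ with $\beta>0$. Then $F$ is an ordinary Sobolev ball, defined without reference to $A$.

Let $\lambda_j,e_j$ be the eigenvalues and eigenfunctions of $\Lambda$. Points of $T^*\Omega$ are written $(z,\zeta)$. We use the following standard results, see [9, Section 29.1] and [19, Chapter XII].

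**Fact 2.** *For a classical pseudodifferential operator $S$ of order zero with principal symbol $\sigma_S$,*
$$\lim_{\lambda\to\infty}\lambda^{-d}\sum_{\lambda_j\le\lambda}\langle Se_j,e_j\rangle=(2\pi)^{-d}\int_{|\zeta|\le1}\sigma_S\,dz\,d\zeta.$$
*For $\chi\in C_c^\infty(0,\infty)$ and real $r$, the operators $h^r\chi(h\Lambda)$, $0<h\le1$, form a bounded family of pseudodifferential operators of order $-r$.*

**Theorem 3.** *Let $A$ be injective, and let $A^*A$ be a classical elliptic pseudodifferential operator on $\Omega$ of order $-2a\le0$, with principal symbol $\sigma$. Put*
$$\omega:=2a+d,\qquad C_A:=(2\pi)^{-d}\int_{|\zeta|\le1}\frac{dz\,d\zeta}{\sigma(z,\zeta)}.$$
*Then, as $\delta\to0$,*
$$e^{stat}(F,\delta)^2\sim\frac{\omega+2\beta}{\omega}\,R^2\left(\frac{\omega\beta\,C_A\,\delta^2}{(\omega+\beta)(\omega+2\beta)R^2}\right)^{\frac{2\beta}{2\beta+\omega}}.$$

*Proof.* The operator $\Sigma:=(A^*A)^{-1}$ is classical of order $2a$, with principal symbol $1/\sigma$. Apply Fact 2 to $\Sigma\Lambda^{-2a}$ and sum by parts. This gives $\sum_{\lambda_j\le\lambda}\langle\Sigma e_j,e_j\rangle\sim C_A\lambda^\omega$. Hence, for continuous $g$ with compact support in $[0,\infty)$,
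$$h^\omega\operatorname{tr}\Sigma g(h\Lambda)\to\mathcal I(g):=C_A\,\omega\int_0^\infty g(r)\,r^{\omega-1}dr,\qquad h\to0.$$

Let $h:=\varepsilon^{1/\beta}$ and $J_g:=(A\Sigma g(h\Lambda))^*$. Then $J_gA=g(h\Lambda)$ and $\|J_g\|_2^2=\operatorname{tr}\Sigma g^2(h\Lambda)$. For $g_0(r):=(1-r^\beta)_+$ the operator $J_{g_0}$ is admissible in Definition 1. Therefore
$$\limsup_{h\to0}h^\omega\alpha^2(\varepsilon)\le\mathcal I(g_0^2).$$

Conversely, let $J$ be admissible, and let $g=\chi^2$ with a real function $\chi\in C_c^\infty(0,1)$. We have $\|J\|_2^2\ge2\operatorname{tr}JJ_g^*-\|J_g\|_2^2$. Since $\|(I-JA)\Lambda^{-\beta}\|\le h^\beta$,
$$\operatorname{tr}JJ_g^*=\operatorname{tr}JA\Sigma g(h\Lambda)\ge\operatorname{tr}\Sigma g(h\Lambda)-h^\beta\|\Lambda^\beta\Sigma g(h\Lambda)\|_1.$$
Write $\chi_h:=\chi(h\Lambda)$. The operator $\Lambda^\beta\Sigma\chi_h^2$ differs from the non-negative operator $\chi_h\Lambda^{\beta/2}\Sigma\Lambda^{\beta/2}\chi_h$ by
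$$\Lambda^{\beta/2}\big([\Lambda^{\beta/2},\Sigma]\chi_h+[\Sigma\Lambda^{\beta/2},\chi_h]\big)\chi_h.$$
This difference has rank $O(h^{-d})$. Commutators gain one order, so by Fact 2 its norm is $O(h^{1-\beta-2a})$. It follows that
$$\liminf_{h\to0}h^\omega\alpha^2(\varepsilon)\ge\mathcal I\big(2(1-r^\beta)g-g^2\big).$$
Letting $g\to g_0$ boundedly on $(0,1)$, we arrive at
$$\alpha^2(\varepsilon)\sim\mathcal I(g_0^2)\,\varepsilon^{-\omega/\beta}=\frac{2\beta^2\,C_A}{(\omega+\beta)(\omega+2\beta)}\,\varepsilon^{-\omega/\beta}.$$

Minimization in (2.2) gives the stated formula for $e^{lin}$. In particular $e^{lin}\asymp\delta^{\beta/(\beta+a+d/2)}$. On the other hand $\|J_{g_0}\|=O(h^{-a})$, so under bounded noise $J_{g_0}$ has error $O(h^\beta+\delta h^{-a})$. Thus $e^{det}=O(\delta^{\beta/(\beta+a)})=o(e^{lin})$, and Corollary 1 applies. □

The theorem covers, for instance, the source problem $A=(I-\operatorname{div}\kappa\nabla)^{-1}$ with a smooth coefficient $\kappa>0$, where $1/\sigma=\kappa(z)^2|\zeta|^4$. The sum of the reciprocal eigenvalues in (1.2) is replaced by the integral of the reciprocal *symbol*. For $a>0$ the leading asymptotics of the eigenvalues involve the mean of $\sigma^{d/(2a)}$ over the cosphere bundle, whereas $C_A$ involves the mean of $1/\sigma$. So these asymptotics do not determine the constant.

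**Example 4** (Severely ill-posed problems). Let $A$ and $G$ be any operators for which $\log\alpha(\varepsilon)\sim c\,\varepsilon^{-1/\beta}$ as $\varepsilon\to0$, with $c,\beta>0$. Put $\varepsilon_\delta:=(c/\log(1/\delta))^\beta$.

For fixed $\tau>1$ the quantity $\delta\alpha(\tau\varepsilon_\delta)$ decays like a power of $\delta$. For fixed $\tau<1$ it tends to infinity. Since $\alpha$ is non-increasing, (2.2) gives $e^{lin}\sim R\varepsilon_\delta$. The second case of Corollary 1 now yields
$$e^{stat}(F,\delta)\sim R\Big(\frac c{\log(1/\delta)}\Big)^\beta.$$
This is the behavior known from [8] and [14, Example 2]. No common eigenbasis is needed for it.

## 5. Conclusion

For linear problems on ellipsoids in Hilbert space, the degree of ill-posedness $\alpha$ determines the squared minimax error under Gaussian white noise through (2.2). It does so within the factor $\mu^*\le5/4$, and also within an additive term of 1.3 times the squared minimax error under bounded noise. Both statements hold at every noise level, without any relation between operator and smoothness.

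We have located the best constant in (3.6) between 1 and 1.3, and the one in Theorem 2 between 1 and 1.09. Whether both equal 1 remains open.
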